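# The Privacy Cost of Balanced Treatment Assignment in Aggregated Uplift Modeling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private uplift models such as ε-ADUM are computed from noisy counts and sums over cells of the feature space. Their privacy proof takes the treatment column as given, while their error analysis asks that the two arms be balanced in each cell. Guaranteeing balance requires a design that reads the features, so one user's presence can change the treatment of many others. We ask what this costs in privacy.

Consider $p$ ordered cells, and designs under which the two arms always differ in size by at most $\Delta$ on every run of consecutive cells. For fixed $\Delta$ and $\epsilon$, we prove that the best pure differential privacy guarantee that such a design can give to all $\epsilon$-private analyses, against the addition or removal of a participant, is $\Theta(\epsilon p^{1/\Delta})$. The lower bound holds for every randomized design, however well populated the cells are. Under sorted matched pairs on one feature, with nonempty cells and fixed $\epsilon$, the noisy counts of ε-ADUM reveal whether a user of the first cell took part, with error $O(1/p)$. Finally, at fixed $\epsilon$, an expected imbalance of $O(\log^2 p)$ suffices for a constant privacy loss, and $\Omega(\log p)$ is necessary.

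## KEYWORDS

Uplift Modeling, Differential Privacy, Aggregated Data, Experimental Design, Discrepancy

## 1 INTRODUCTION

### 1.1 Motivations

The ε-ADUM method of Betlei et al. [1] partitions the feature space and queries a noisy COUNT and SUM for each cell and arm. It is $\epsilon$-differentially private ($\epsilon$-DP) [2] because each row enters a single cell. Its explicit error bound assumes that every cell holds equally many treated and control users. Its experiments then tune the partition on the collected data.

Independent coin flips rarely give equal arms, but an experimenter can enforce them, up to parity, by blocking or pairing. If the partition is chosen later, the assignment has to balance all the candidate cells at once. A user who opts out of such an experiment removes one row and may also alter other people's treatments and outcomes. The privacy proof does not cover these further changes. This raises our question:

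> *How well can a trial be balanced if differentially private analyses of it are to remain private for its participants?*

### 1.2 Related Work

*1.2.1 Private uplift modeling.* Private estimators of treatment effects, such as [1, 3], protect a row of the observed dataset. We keep this guarantee for the analysis and study its composition with the assignment.

*1.2.2 Balanced designs.* Blocking, matched pairs and discrepancy-based designs are standard ways to reduce variance [4, 5, 6]. This literature weighs balance against robustness to the outcome model. Here the competing goal is privacy.

*1.2.3 Privacy of sampling and allocation.* The closest work is that of Bun et al. [7]. They show that data-dependent survey sampling can multiply $\epsilon$ by the sensitivity of the stratum sample sizes, and that deterministic rounding can make this sensitivity large. Proposition 1 extends their observation to arbitrary randomized designs. Their negative results concern specified schemes, whereas ours hold for every design meeting a balance requirement. Recent work also protects past outcomes in adaptive Neyman allocation [8] and matrix entries in discrepancy minimization [9]. We know of no earlier lower bound relating the balance of a design to the privacy of the analyses that follow it.

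*1.2.4 Discrepancy with recourse.* Gupta et al. [10] maintain balanced signs under insertions by passing unbalanced leftovers up a tree, and our Algorithm 1 is of this type. Level-by-level adversaries are known for deterministic recoloring [11], and charging changes to disjoint scales comes from data-structure lower bounds [12]. The parity obstruction we use is related to the fact that bounded fluctuations force periodicity in one dimension [13]. A recourse bound alone would not prove our main theorem, because a private design may hide a large change behind a rare event. We handle this by repeatedly tilting the design.

### 1.3 Our contributions

1. We prove that the optimal worst-case privacy loss of a design with imbalance at most $\Delta$ on all runs of $p$ ordered cells is $\Theta(\epsilon p^{1/\Delta})$, for every fixed $\Delta$ and $\epsilon$ (Theorem 1).
2. We show that the count table of ε-ADUM itself leaks, both under sorted matched pairs and under every design with $\Delta=1$ (Proposition 2).
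3. We give a design with additive loss $\lambda$ and expected imbalance $O(\log p+\lambda^{-1}\log^2p)$. We also prove that logarithmic imbalance is necessary at constant loss and fixed $\epsilon$, even under approximate privacy (Theorems 2 and 3).

## 2 BALANCED DESIGNS AND THEIR PRIVACY-BALANCE TRADE-OFF

### 2.1 Preliminaries

*2.1.1 Variables and data.* A *population* $P$ is a finite set of users $i$ with features $x_i$ and potential outcomes $y_i(0),y_i(1)$. Two populations are *neighbors* if one is the other plus one user.

A *design* $\mu$ maps the identifiers and features of each population to a distribution of treatments $t_i\in\{0,1\}$. It is *fair* if each user is treated with probability $1/2$. The observed dataset is $\mathcal D_P=\{(i,x_i,t_i,y_i(t_i))\}_{i\in P}$.

The distance between two datasets is the size of their symmetric difference, so changing one user's treatment has distance 2. An analysis $M$ is $\epsilon$-DP if its event probabilities change by a factor of at most $e^\epsilon$ between datasets at distance 1.

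*2.1.2 Space partitioning.* Fix a partition into $p\ge2$ ordered cells, for instance a fine cut of one feature. An *interval* is a nonempty run of consecutive cells. Let $m_c$ be the number of users in cell $c$, and $a_c$ the number of treated users minus the number of controls. Thus

$$a_c\equiv m_c \pmod 2 .$$

For $a\in\mathbb Z^p$ and an interval $I$, write

$$a(I)=\sum_{c\in I}a_c,\qquad s_c(a)=\sum_{k\le c}a_k,\qquad \operatorname{disc}(a)=\max_I|a(I)|=\max_{0\le c\le p}s_c-\min_{0\le c\le p}s_c ,$$

with $s_0=0$. For an integer $\Delta\ge1$, a design is **$\Delta$-balanced** if $\operatorname{disc}(a)\le\Delta$ almost surely for every population.

The case $\Delta=1$ is the assumption of [1, §2.4.1], up to parity, imposed on every coarsening into intervals. In higher dimensions, the cells may be the leaves of a fixed tree in left-to-right order. Every node is then an interval, so our upper bounds apply to all prunings of the tree.

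*2.1.3 End-to-end privacy loss.* Let $L_\epsilon(\mu)$ be the smallest $L$ such that $P\mapsto M(\mathcal D_P)$ is $L$-DP for neighboring populations, for every $\epsilon$-DP analysis $M$. Independent coin flips have $L_\epsilon=\epsilon$.

**Proposition 1.** *For every design,*

$$L_\epsilon(\mu)=\sup_{P,P'}\ \sup_f\ \left|\log\mathbb E\,e^{f(\mathcal D_P)}-\log\mathbb E\,e^{f(\mathcal D_{P'})}\right|,$$

*where $P,P'$ range over neighbors and $f$ over $\epsilon$-Lipschitz functions of the dataset.*

*Proof.* For an $\epsilon$-DP analysis and an event $E$, the function $f(\mathcal D)=\log\Pr[M(\mathcal D)\in E]$ is either $\epsilon$-Lipschitz or identically $-\infty$. This gives "$\le$".

Conversely, $M=f+\mathrm{Lap}(1)$ is $\epsilon$-DP. If $\tau$ exceeds $f$ on the finite supports of $\mathcal D_P$ and $\mathcal D_{P'}$, then $\Pr[M>\tau]=\frac12e^{-\tau}\,\mathbb E e^{f}$ under both populations. ∎

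We use two consequences. First, if the datasets of any two neighbors can be coupled to be within distance $k$ almost surely, then $L_\epsilon\le k\epsilon$.

Second, adding a row moves $a$ by 1 in the $\ell_1$ norm. Let $\nu_P$ be the law of $a$, and put $Z_P(f)=\mathbb E_{\nu_P}e^{f(a)}$. If $f:\mathbb Z^p\to\mathbb R$ is $\epsilon$-Lipschitz for $\ell_1$, and $P'$ is $P$ plus at most $g$ users, then

$$\left|\log Z_P(f)-\log Z_{P'}(f)\right|\le g\,L_\epsilon(\mu).\tag{1}$$

Below, distances in $\mathbb Z^p$ are always $\ell_1$ distances.

### 2.2 What the ADUM table reveals

The *count table* of ε-ADUM consists of the numbers $C_{c,t}$ of users in cell $c$ and arm $t$, each with independent $\mathrm{Lap}(2/\epsilon)$ noise.

The *sorted pairs* design orders the users by a scalar feature and pairs ranks $2i-1$ and $2i$. An independent fair coin selects the treated member of each pair, and an unpaired last user gets a coin of their own. When the cells cut this feature into intervals, the design is 2-balanced.

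**Proposition 2.**

*(a) Under sorted pairs, let $P$ be any population with no empty cell, and let $P'$ add a user to the first cell. A test that uses only the count table and the parities of the cell sizes of $P$ distinguishes $P$ from $P'$, with both error probabilities at most*

$$\frac{320\,(1+4/\epsilon^2)^2}{p-1}.$$

*(b) Under any 1-balanced design, the count table is not $L$-DP end to end for any $L<\epsilon\lfloor (p-1)/2\rfloor-\log 2$.*

*Proof.* (a) The sum $s_c$ is zero when the first $c$ cells hold an even number of users. Otherwise it is the sign of their last user. No cell is empty, so these last users belong to distinct pairs. Hence the $s_c$ are independent and centered.

Put $W_c=C_{c,1}-C_{c,0}=s_c-s_{c-1}+\zeta_c$, where the $\zeta_c$ are independent and centered with variance $16/\epsilon^2$. Then $\mathbb E[W_cW_{c+1}]=-\mathbb E s_c^2$. Let $n_c$ count the users of $P$ in the first $c$ cells, and define

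$$V=\sum_{c=1}^{p-1}(-1)^{n_c}\,W_cW_{c+1}.$$

Under $P$, the mean of $V$ is the number of odd $n_c$ with $c<p$. Under $P'$, it is minus the number of even ones. The two means differ by $p-1$.

Each term has second moment at most $(4+16/\epsilon^2)^2$, and terms whose indices differ by at least 3 are independent. So $\operatorname{Var}V\le80(p-1)(1+4/\epsilon^2)^2$. Threshold $V$ halfway between the means and apply Chebyshev's inequality.

(b) In a 1-balanced design, even cells have $a_c=0$ and successive odd cells alternate in sign. Let $q=\lfloor(p-1)/2\rfloor$. Take $P$ with all cells odd, and let $P'$ add a user to cell $q+1$.

Under $P$ there are at most two possible noiseless tables. Let $v$ be one with probability at least $1/2$. Under $P'$, the alternation skips cell $q+1$, so it disagrees with $v$ on all cells of one side. Every noiseless table of $P'$ is therefore at distance at least $2q$ from $v$. The two noisy tables have continuous densities, and their ratio at $v$ is at least $\frac12e^{\epsilon q}$. ∎

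### 2.3 The carry design: definition and algorithm

Let $b=\lceil p^{1/\Delta}\rceil$, and pad the partition with empty cells up to $b^\Delta$. The *level-$j$ blocks* are the consecutive groups of $b^j$ cells. Each block balances its odd cells among themselves and carries at most one of them to the next level.

**Algorithm 1** Carry design

```
function ASSIGN(P, Δ):
  O_0 = cells holding an odd number of users;  a = 0
  for j = 1, ..., Δ:
    O_j = ∅
    for each level-j block B:
      list the cells of O_{j-1} ∩ B from left to right
      if j < Δ and the list has odd length:
        move its last cell to O_j
      set a_c = +1, -1, +1, ... along the list
  multiply a by a single fair random sign
  for each cell c:
    treat a uniformly random set of (m_c + a_c)/2 of its users
```

**Proposition 3.** *The carry design is fair and $\Delta$-balanced, and $L_\epsilon\le(2\Delta b+1)\epsilon$ for every $\epsilon>0$.*

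*Proof.* The global sign makes the design fair. Before this sign is applied, the prefix sums of the signs given at any one level lie in $\{0,1\}$. Hence all $s_c$ lie in $[0,\Delta]$, and the design is $\Delta$-balanced.

Add a user to cell $c$, and use primes for the new run. For $j<\Delta$, the sets $O_j$ and $O'_j$ differ in exactly one cell, which lies in the level-$j$ block containing $c$. This is clear for $j=0$. It passes to the next level because only the list of that block changes, and its length changes parity.

A level-$j$ list has at most one cell in each level-$(j-1)$ block, so at most $b$ cells. The two versions of the changed list are nested, so at most $b$ signs change at each level. With a common global sign, $a$ and $a'$ differ in at most $\Delta b$ cells.

In each cell, draw one uniform ordering of the users of the larger population. Treat an initial segment of it in one run, and an initial segment of the induced ordering in the other. In every cell where $a\ne a'$, at most one old user changes arm. Elsewhere nobody does. The two datasets are thus within distance $2\Delta b+1$. ∎

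**Remark.** If only the $p$ cells themselves must be balanced, each odd cell can take an independent fair sign. The same coupling then gives $L_\epsilon\le3\epsilon$. So the assumption of [1] is cheap for one partition fixed in advance. The large cost comes from balancing its coarsenings as well.

### 2.4 The trade-off for bounded imbalance

*2.4.1 Main result.* Let $L^\star(p,\Delta,\epsilon)$ be the infimum of $L_\epsilon(\mu)$ over all $\Delta$-balanced designs.

**Theorem 1.** *For all $p\ge2$, $\Delta\ge1$ and $\epsilon>0$,*

$$\frac{\epsilon\,(p^{1/\Delta}-8)}{64\,\Delta}-\frac12\log(4p+4)\ \le\ L^\star(p,\Delta,\epsilon)\ \le\ \epsilon\left(2\Delta\lceil p^{1/\Delta}\rceil+1\right).$$

*In particular, $L^\star=\Theta(\epsilon p^{1/\Delta})$ as $p\to\infty$ with $\Delta$ and $\epsilon$ fixed.*

The upper bound is Proposition 3. The lower bound uses only analyses that release one Laplace-noised function of $a$. It also uses only populations obtained from an arbitrary starting population by adding at most $\Delta+1$ users per cell. Large cells therefore do not help.

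*2.4.2 The parity obstruction.* The *floor* of an interval $I=\{u+1,\dots,v\}$ is

$$\ell_I(a)=\min\{s_u(a),s_v(a)\}.$$

**Lemma 1.** *Let $r\ge0$ be an integer. If $|a(I)|\ge r$, $|a(I')|\ge r$ and $\ell_I(a)\ne\ell_{I'}(a)$, then the smallest interval containing $I$ and $I'$ has a subinterval $I''$ with $|a(I'')|\ge r+1$.*

*Proof.* Say $\ell_{I'}\ge\ell_I+1$. The prefix sum equals $\ell_I$ at one end of $I$, and it is at least $\ell_I+1+r$ at one end of $I'$. ∎

Let $N_r(a)$ be the largest number of disjoint intervals with $|a(I)|\ge r$. The next lemma turns many intervals of imbalance $r$ into fewer intervals of imbalance $r+1$, even if the design responds with many changes.

**Lemma 2.** *Let $b,g\ge1$ be integers, and suppose $N_r(a)\ge2bg$. There is a set $U$ of at most $g$ cells with the following property. If $a'-a$ is odd exactly on $U$ and $\|a'-a\|_1\le bg/4$, then $N_{r+1}(a')\ge g/2$.*

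*Proof.* Order $2bg$ disjoint intervals with $|a(I)|\ge r$, and split them into $g$ consecutive groups. Each group has a left half and a right half of $b$ intervals. In each half, mark at least $b/2$ intervals whose floors have a common parity. If the two parities of a group agree, put in $U$ the last cell of the last interval of its left half.

Call $I=\{u+1,\dots,v\}$ *intact* if $a'=a$ on $I$. For such an interval,

$$a'(I)=a(I),\qquad \ell_I(a')\equiv\ell_I(a)+|U\cap\{1,\dots,u\}|\pmod2 .$$

Suppose a group has an intact marked interval in each half. By the choice of $U$, their floors under $a'$ have different parities. Lemma 1 gives an interval of imbalance at least $r+1$ within the span of the group.

Every other group contains at least $b/2$ intervals that are not intact. There are at most $(bg/4)/(b/2)=g/2$ such groups. The spans of the groups are disjoint, which completes the proof. ∎

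*2.4.3 Proof of the lower bound.* The set $U$ depends on the random vector $a$, whereas the populations we compare must be fixed. Fixing $U$ leaves only a rare event. We make that event typical by an exponential tilt, spending a share $\epsilon/\Delta$ of the Lipschitz constant at each level.

Let $\mu$ be $\Delta$-balanced with $L=L_\epsilon(\mu)<\infty$. Set

$$\eta=\frac\epsilon\Delta,\qquad b=\left\lceil\frac{4\,(2L+\log(4p+4))}{\eta}\right\rceil ,$$

and suppose, for a contradiction, that $p\ge(8b)^\Delta$.

For $r=1,\dots,\Delta+1$, we construct a population $P_r$ and an $(r-1)\eta$-Lipschitz function $f_r$ such that the probability measure

$$Q_r(a)=\frac{\nu_{P_r}(a)\,e^{f_r(a)}}{Z_{P_r}(f_r)}$$

satisfies

$$Q_r\!\left(N_r\ge p\,(8b)^{1-r}\right)\ge\tfrac12.\tag{2}$$

*Base case.* Take $f_1=0$, and add users to the starting population until every cell is odd. Then $N_1=p$ surely.

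*Inductive step.* Assume (2) for some $r\le\Delta$. Put $n=p(8b)^{1-r}\ge8b$ and $g=\lfloor n/(2b)\rfloor\ge n/(4b)$.

Lemma 2 assigns a set $U(a)$ to every $a$ in the event of (2). There are at most $(p+1)^g$ possible sets. Hence there are a set $U$ and a subset $A$ of the support of $\nu_{P_r}$ such that $U(a)=U$ on $A$ and

$$Q_r(A)\ge\frac1{2(p+1)^{g}} .$$

Let $P_{r+1}$ add one user to each cell of $U$, and define

$$f_{r+1}=f_r-\eta\operatorname{dist}(\cdot,A).$$

This function is $r\eta$-Lipschitz, and $r\eta\le\epsilon$. It agrees with $f_r$ on $A$. Applying (1) first to $f_{r+1}$ and then to $f_r$ gives

$$Z_{P_{r+1}}(f_{r+1})\ \ge\ e^{-gL}Z_{P_r}(f_{r+1})\ \ge\ e^{-gL}Q_r(A)\,Z_{P_r}(f_r)\ \ge\ \frac{e^{-2gL}}{2(p+1)^g}\,Z_{P_{r+1}}(f_r).$$

By the choice of $b$,

$$Q_{r+1}\!\left(\operatorname{dist}(\cdot,A)>\frac{bg}4\right)\le e^{-\eta bg/4}\,\frac{Z_{P_{r+1}}(f_r)}{Z_{P_{r+1}}(f_{r+1})}\le2\cdot4^{-g}\le\frac12 .$$

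For $a\in A$ and $a'$ in the support of $\nu_{P_{r+1}}$, the difference $a'-a$ is odd exactly on $U$. So Lemma 2 gives $N_{r+1}(a')\ge g/2\ge n/(8b)$ with $Q_{r+1}$-probability at least $1/2$. This is (2) for $r+1$.

*Conclusion.* At $r=\Delta+1$, (2) shows that $\operatorname{disc}(a)\ge\Delta+1$ has positive probability under $Q_{\Delta+1}$, and hence under $\nu_{P_{\Delta+1}}$. This contradicts $\Delta$-balance. Therefore

$$p^{1/\Delta}<8b\le8+\frac{32\Delta}{\epsilon}\left(2L+\log(4p+4)\right),$$

which rearranges to the stated bound. ∎

## 3 RESULTS FOR GROWING IMBALANCE

### 3.1 A design with additive privacy loss

*3.1.1 Construction.* Let $h=\lceil\log_2p\rceil+1$, and pad the partition to $2^{h-1}$ cells. Each cell then lies in $h$ dyadic intervals. For $\lambda>0$, the *soft design* draws an assignment with probability proportional to

$$\exp\Big(-\theta\sum_{J\text{ dyadic}}|a(J)|\Big),\qquad\theta=\frac{\lambda}{2h}.\tag{3}$$

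This is an exponential mechanism [14] on the binary tree of private counting [15]. Its privacy argument is that of joint differential privacy [16]: the treatments of the other users reveal little about a given user.

**Theorem 2.** *The soft design is fair and satisfies $L_\epsilon\le\epsilon+\lambda$ for every $\epsilon>0$. For every population,*

$$\mathbb E\operatorname{disc}(a)\le2h+\frac{15h^2}{\lambda}.$$

*3.1.2 Proof of fairness and privacy.* The weight (3) is unchanged when the arms are swapped, so the design is fair. Adding a user to either arm multiplies the weight by a factor in $[e^{-\theta h},e^{\theta h}]$. After normalization, the probability of each assignment of the old users changes by a factor in $[e^{-\lambda},e^{\lambda}]$. The new row changes an $\epsilon$-Lipschitz function by at most $\epsilon$. Proposition 1 gives $L_\epsilon\le\epsilon+\lambda$.

*3.1.3 Proof of balance.* For a dyadic interval $J$, let $w_J(u)$ be the total weight of the assignments of its users with $a(J)=u$, counting only the dyadic intervals contained in $J$. Then

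$$w_J(u)=e^{-\theta|u|}v_J(u).$$

Here $v_J$ is a row of binomial coefficients if $J$ is a cell, and $v_J=w_{J_1}*w_{J_2}$ if $J$ has halves $J_1,J_2$. These sequences live on a lattice of step 2.

Products and convolutions of log-concave sequences without internal zeros are log-concave [17]. By induction, $v_J$ is symmetric and log-concave, so it is nonincreasing in $|u|$. Thus

$$w_J(u+2)\le e^{-2\theta}w_J(u)\qquad(u\ge0).\tag{4}$$

Reveal the dyadic sums from the root down. The root sum has law proportional to $w_{\rm root}$. Given $a(J)=u$ and all other sums at that level and above, $\alpha=a(J_1)$ has law proportional to $w_{J_1}(\alpha)\,w_{J_2}(u-\alpha)$. This also gives an exact sampler with polynomially many arithmetic operations.

Define the *overshoot* $o$ of $J$ as the distance from $\alpha$ to the segment between $0$ and $u$. Count the absolute root sum as one more overshoot, with segment $\{0\}$. By (4) and symmetry, each lattice step away from the segment, taken from an endpoint or beyond, multiplies the probability by at most $e^{-2\theta}$. On each side, the first such lattice point is within distance 1 of the segment. So, conditionally on the earlier sums,

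$$\Pr[o\ge1+y]\le2e^{-\theta y}\quad(y\ge0),\qquad\text{and hence}\qquad\mathbb E\,e^{\theta o/2}\le3e^{\theta/2}.$$

The prefix sum at the midpoint of $J$ is within $o$ of the segment between the prefix sums at its two ends. Each $|s_c|$ is therefore bounded by a sum of at most $h$ successive overshoots, and $\mathbb Ee^{\theta|s_c|/2}\le(3e^{\theta/2})^h$. By Jensen's inequality,

$$\mathbb E\max_c|s_c|\le\frac2\theta\log\!\left(p\,(3e^{\theta/2})^h\right)\le h+\frac{4h^2\log6}{\lambda}.$$

Since $\operatorname{disc}(a)\le2\max_c|s_c|$, Theorem 2 follows. ∎

### 3.2 Logarithmic imbalance is necessary

*3.2.1 Statement.* Recall that $(L,\delta)$-DP allows an additive error $\delta$ in the comparison of event probabilities. We also consider the *budget multiplier*

$$K(\mu)=\sup_{\epsilon>0}\frac{L_\epsilon(\mu)}{\epsilon},$$

which is the relevant quantity when the design is chosen before the budget.

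**Theorem 3.** *Suppose $\mathbb E\operatorname{disc}(a)\le\bar\Delta$ for every population.*

*(a) If every $\epsilon$-DP analysis is $(L,1/8)$-DP end to end, then*

$$\bar\Delta\ge\frac{e^{-L}}{32}\lfloor\log_bp\rfloor,\qquad\text{where } b=8\lceil(L+2)/\epsilon\rceil .$$

*(b) For every positive multiple $b$ of 8,*

$$K(\mu)\ge\frac b{16}\left(\lfloor\log_bp\rfloor-16\bar\Delta\right).$$

*3.2.2 Proof.* Let $H=\lfloor\log_bp\rfloor$. Both claims are trivial if $H=0$. Otherwise, arrange the first $b^H$ cells in a $b$-ary tree of blocks, and put $\rho_J(a)=\max_{I\subseteq J}|a(I)|$. A block $J$ of level $j\ge1$ is *flat* for $a$ if at most $b/8$ of its children $J'$ have $\rho_{J'}(a)<\rho_J(a)$.

**Few levels fail to be flat.** Draw $\omega$ uniformly from $\{0,1\}^{b^H}$, and let $P_\omega$ have $\omega_k$ users in cell $k$. Draw $a\sim\nu_{P_\omega}$ and an independent uniform cell $c$ of the tree. Let $J_j$ be the level-$j$ block containing $c$, and let $q_j$ be the probability that it is not flat.

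Given $a$ and $J_j$, the block $J_{j-1}$ is a uniform child. Hence $\mathbb E[\rho_{J_j}-\rho_{J_{j-1}}]\ge q_j/8$. Summing over the levels gives

$$\sum_{j=1}^Hq_j\le8\bar\Delta.\tag{5}$$

**Flat vectors of different parity are far apart.** Call $c$ *central* in $J$ if at least $b/4$ children of $J$ lie on each side of the child containing $c$. Half of the cells of $J$ are central. We claim:

> (∗) If $c$ is central in $J$, the block $J$ is flat for both $a$ and $a'$, and $a'-a$ is odd exactly at $c$, then $a$ and $a'$ differ on at least $b/8$ children of $J$ that do not contain $c$.

By symmetry, assume $r=\rho_J(a)\ge\rho_J(a')$. On each side of $c$, at least $b/8$ children $J'$ have $\rho_{J'}(a)=r$. Suppose that $a'=a$ on one such child on each side. These two children contain intervals $I,I'$ with $|a(I)|=|a(I')|=r$.

Their floors under $a$ are equal, by Lemma 1 and $\rho_J(a)=r$. Their floors under $a'$ then differ by an odd number, so Lemma 1 gives $\rho_J(a')\ge r+1$. This is a contradiction. Hence all these children are changed on one side, which proves (∗).

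**Part (a).** Fix $\omega$, a block $J$ and a central cell $c$. Let $\omega'$ be $\omega$ with bit $c$ flipped. Let $\gamma$ and $\gamma'$ be the probabilities that $J$ is not flat under $P_\omega$ and $P_{\omega'}$. Let $F$ be the set of vectors with the parities of $P_{\omega'}$ for which $J$ is flat.

If $F$ is nonempty, release $\operatorname{dist}(a,F)+\mathrm{Lap}(1/\epsilon)$. This analysis is $\epsilon$-DP, and its output is nonpositive with probability $\frac12e^{-\epsilon\operatorname{dist}(a,F)}$. By (∗) and the hypothesis,

$$\tfrac12(1-\gamma')\le\tfrac12e^L\left(\gamma+e^{-\epsilon b/8}\right)+\tfrac18 .$$

Since $\epsilon b/8\ge L+2$, this gives $\gamma'+e^L\gamma\ge1/2$. The same holds if $F$ is empty, because then $\gamma'=1$.

Both $\omega$ and $\omega'$ are uniform. Averaging over $\omega$ and over the blocks of level $j$ gives $q_j\ge e^{-L}/4$. Now apply (5).

**Part (b).** Let $\epsilon\to0$ in (1), with $f=\epsilon\varphi$ and $g=1$. The means of any 1-Lipschitz function $\varphi$ under two neighbors then differ by at most $K(\mu)$. By Kantorovich–Rubinstein duality, for each $(\omega,c)$ we can couple $a\sim\nu_{P_\omega}$ and $a'\sim\nu_{P_{\omega'}}$ so that $\mathbb E\|a-a'\|_1\le K(\mu)$.

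Each of $a$ and $a'$ is, on its own, independent of $c$, and they have the same law. So with probability at least $1/2-q_j$, the cell $c$ is central in $J_j$ and $J_j$ is flat for both. In that case (∗) gives at least $b/8$ changed cells in $J_j\setminus J_{j-1}$. These sets are disjoint for different $j$. By (5),

$$K(\mu)\ge\frac b8\sum_{j=1}^H\Big(\frac12-q_j\Big)\ge\frac b{16}(H-16\bar\Delta).\qquad∎$$

*3.2.3 Optimal balance for a given multiplier.*

**Corollary 1.** *Let $K=\kappa\log_2p$ with $\kappa\ge64$. Among designs with multiplier at most $K$, the smallest worst-case value of $\mathbb E\operatorname{disc}(a)$ is $\Theta(1+\log p/\log\kappa)$, with universal constants. The carry design attains this order.*

*Proof.* Take $\Delta=\lceil2\log p/\log\kappa\rceil\le\log_2p$ in Proposition 3. The multiplier is at most $(2\sqrt\kappa+3)\log_2p\le K$.

For the lower bound, note that always $\bar\Delta\ge1$. Choose a multiple $b$ of 8 in $[\kappa^3,2\kappa^3]$. If $b>p$, then $\log p/\log\kappa\le4$ and we are done. Otherwise $H=\lfloor\log_bp\rfloor\ge\log p/(8\log\kappa)$, so

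$$\frac{bH}{32}\ge K\,\frac{\kappa^2}{256\log_2\kappa}>K .$$

Theorem 3(b) then forces $\bar\Delta>H/32$. ∎

## 4 CONCLUSION

Balancing one fixed partition, up to parity, costs at most a factor 3 in the privacy budget. Balancing all runs of $p$ ordered cells to within a fixed $\Delta$ costs a factor of order $p^{1/\Delta}$ for the worst analysis, and the carry design achieves this order. A polylogarithmic expected imbalance reduces the cost to an additive constant.

Two questions remain open. At constant loss and fixed $\epsilon$, our bounds on the expected imbalance are $\Omega(\log p)$ and $O(\log^2p)$, and we have not closed this gap. Also, Theorem 1 concerns the worst $\epsilon$-DP analysis. For the count table of ε-ADUM alone, we prove a lower bound over all designs only when $\Delta=1$.
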